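# CLOSED-LOOP COST VERSUS ITERATION COUNT IN UNCONSTRAINED COOPERATIVE MPC

Claude

*Autonomous unpublished manuscript*

**Abstract:** In cooperative MPC, each iteration lowers the predicted plant-wide cost, and one may expect the closed-loop cost to fall as well. This paper determines how far that expectation holds for warm-started, unconstrained linear-quadratic control from a given initial state. For the standard averaged iteration and any finite set of iteration counts, we characterize the closure of the set of attainable normalized costs by a Pick matrix inequality. One iteration per sample can be almost optimal while ten give back two thirds of the improvement over decentralized control, and the worst case is exactly 81/121. For two subsystems iterating without averaging, odd and even counts obey this law separately and are otherwise unrelated. For the averaged iteration with an infinite horizon and convergence factor $1-1/\kappa$, additional iterations can divide the benefit of cooperation by at most $(\tfrac14+o(1))\ln\kappa$ as $\kappa\to\infty$. The constant $\tfrac14$ is sharp.

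**Keywords:** MPC, plant-wide control, early termination, Pick matrix

## 1. INTRODUCTION

Large plants are usually run by several model predictive controllers. Cooperation among them can recover centralized performance, but every exchange of trajectories takes time. The designer must therefore choose the number $p$ of iterations per sample, and needs to know what a larger $p$ buys.

(Venkat *et al.*, 2004) proposed a cooperative scheme that may be stopped after any iteration. In their two examples the cumulative stage cost (CSC) decreases with $p$, and they relate this to the descent property in their Lemma 3. Later versions average each controller's solution with its previous iterate and start from the shifted previous plan (Venkat *et al.*, 2008; Stewart *et al.*, 2010). These versions are stabilizing for every $p$. For projected gradient MPC, (Karapetyan *et al.*, 2023) bound the excess closed-loop cost once the iteration count exceeds a threshold. These guarantees do not compare the actual closed-loop costs at two finite values of $p$. Descent does not settle the comparison, because the two closed loops visit different states. In other settings more effort is known to be harmful at times. A longer horizon need not improve MPC (Di Palma and Magni, 2007), and a larger gain can slow an adaptive filter (Sondhi and Mitra, 1976).

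The aim here is to find all the ways in which the CSC can depend on $p$. We treat unconstrained linear plants with quadratic cost, state feedback, a given initial state and the shifted warm start. Theorems 3 and 5 give the answer, up to closure, on any finite set of iteration counts. The first covers the averaged iteration, and the second covers the unaveraged iteration with two subsystems. Theorem 6 shows how much the convergence rate restricts the averaged iteration when the horizon is infinite. All matching examples are stable two-subsystem plants on which centralized MPC is exactly optimal, so a short horizon is not the cause.

## 2. MODELING INTERACTIONS WITH DEAD TIME

**Interaction models.** As in (Venkat *et al.*, 2004), subsystem $i$ has a local state $x_{ii}$ driven by $u_i$ and interaction states $x_{ij}$ driven by $u_j$. Stacking the states of the $M$ subsystems gives the model and the plant-wide objective

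$$x(t+1)=Ax(t)+\sum_{i=1}^M B_iu_i(t),\qquad \Phi=\sum_{t\ge0}\big[x(t)^TQx(t)+u(t)^TRu(t)\big], \tag{1}$$

in which $Q\succeq0$ and $R\succ0$. Our upper bounds use no further structure. Our examples come from the following family.

**Test plants.** The data are a matrix $E\in\mathbb R^{n\times m}$, a vector $v\in\mathbb R^n$, an integer $\tau\ge1$, times $t_1,\dots,t_m\in\{0,\dots,\tau-1\}$, and a number $r$ with $0<2r\le1-\|E\|^2$. Put

$$H=E^TE+rI,\qquad F=(I-H-rI)^{1/2},$$

so that $rI\preceq H\preceq(1-r)I$.

There are two subsystems with $m$ inputs each. Let $\tilde u_i$ be $u_i$ with its $j$th component delayed by $\tau-t_j$ samples. Inputs before time 0 are zero. The outputs are

$$y_1(t)=d(t)-E\,s(t),\qquad y_2(t)=F\,\delta(t),$$

in which $s=(\tilde u_1+\tilde u_2)/2$, $\delta=(\tilde u_1-\tilde u_2)/2$, $d(\tau)=v$, and $d(t)=0$ otherwise.

The delays are realized by shift registers, so $A$ is nilpotent. The signal $d$ is the free response of one more register, which is included in $x_{12}$. All other initial states are zero. One may picture an off-specification batch that passes dosing station $j$ at time $t_j$ and leaves the line at time $\tau$.

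Subsystem $i$ has stage cost $\|y_i\|^2+\frac r2\|u_i\|^2$. Delays preserve sums of squares, so

$$\Phi=\sum_{t\ge0}\Big[\|d(t)-Es(t)\|^2+r\|s(t)\|^2+\delta(t)^T(I-H)\delta(t)\Big]. \tag{2}$$

If $Q\succ0$ is desired, one can move part of the input penalty onto the delay cells and penalize the register for $d$. This changes (2) only by a constant.

## 3. PROBLEM FORMULATION AND ASSUMPTIONS

A *plan* is an input sequence $u(0),u(1),\dots$ of finite cost, including the inputs already applied. At sample $k$, controller $i$ may change $u_i(t)$ for $k\le t<k+N$, in which $N\le\infty$.

We allow an optional terminal constraint, under which the change must leave $x(k+N)$ unchanged. If the initial plan has $x(N)=0$ and vanishes from time $N$ on, this is the usual constraint $x(k+N)=0$. Without the constraint, a stable plant and a zero tail give the usual Lyapunov terminal penalty.

**Algorithm 1.** Given an initial plan, weights $w_i>0$ and $p\ge1$, do the following for $k=0,1,\dots$

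1. Repeat $p$ times. Each controller $i$ finds its permitted sequence $u_i^\star$ that minimizes $\Phi$ with the other inputs fixed. Then all controllers set $u_i\leftarrow u_i+w_i(u_i^\star-u_i)$.
2. Apply $u(k)$ and retain the plan.

The *averaged step* has $\sum_iw_i=1$. The *full step* of (Venkat *et al.*, 2004) has $w_i=1$. We consider the full step only for $M=2$, as in their examples. The initial plan may be the decentralized solution, but the iteration is not restarted from that solution at later samples.

Let $\Phi^0$ be the cost of the initial plan and $\Phi^*$ the least cost of any plan. We assume $\Phi^0>\Phi^*$. Let $C_p$ be the CSC, that is, the value of (1) in closed loop. Define

$$\Delta_p=\Phi^0-C_p,\qquad \rho_p=\left(\frac{C_p-\Phi^*}{\Phi^0-\Phi^*}\right)^{1/2}.$$

Thus $\Delta_p$ is the *benefit* of cooperation, and $\rho_p^2$ is the fraction of the available improvement that is missed. An *instance* is a choice of all the data except $p$. Its *performance curve* is $p\mapsto\rho_p$.

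We write the iteration as a subspace correction method (Xu, 1992). Associate with each plan the sequence $z=(Q^{1/2}x(t),R^{1/2}u(t))_{t\ge0}$, so that $\Phi=\|z\|^2$. Since $R\succ0$, these sequences form a closed affine subspace of $\ell^2$. Let $z^*$ be its point of least norm, and call $e=z-z^*$ the *error*. Then $\Phi=\Phi^*+\|e\|^2$.

The changes of $z$ permitted to controller $i$ at sample $k$ form a closed subspace $V_{ik}$. Let $P_{ik}$ be the orthogonal projection onto it, and put

$$S_k=\sum_iw_iP_{ik},\qquad T_k=I-S_k.$$

The averaged step has $0\preceq T_k\preceq I$. The full step with $M=2$ has $-I\preceq T_k\preceq I$.

We call $\lambda\in[0,1)$ a *convergence factor* if $\|T_ke\|\le\lambda\|e\|$ for every $k$ and every $e$ in the closed span of $V_{1k},\dots,V_{Mk}$. Each iteration then shrinks the distance to the limit of the iteration by the factor $\lambda$.

**Lemma 1.** *Let $e_k(p)$ be the error at the start of sample $k$. Then $e_{k+1}(p)=T_k^pe_k(p)$. The truncation of $e_k(p)$ to times $t<k$ converges in norm to the closed-loop error $e_\infty(p)$, and $\rho_p=\|e_\infty(p)\|/\|e_0\|$.*

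*Proof.* Minimizing $\|e\|^2$ along $V_{ik}$ changes $e$ by $-P_{ik}e$, which gives the recursion. Hence $\|e_k(p)\|\le\|e_0\|$. The entries of $e_k(p)$ at times $t<k$ never change again, so they agree with $e_\infty(p)$. Therefore $e_\infty(p)\in\ell^2$, the truncations converge to it, and $C_p=\Phi^*+\|e_\infty(p)\|^2$. ∎

For a test plant, let $\Pi_k$ be the coordinate projection onto $\{j:t_j\ge k\}$.

**Lemma 2.** *Run Algorithm 1 on a test plant with zero initial plan, $w_1=w_2=w\in\{\frac12,1\}$ and any $N>\tau$, with or without the terminal constraint. Put*

$$G_k=2wE\Pi_kE^T,\qquad h_p=(I-G_{\tau-1})^p\cdots(I-G_0)^pv.$$

*(a) Decentralized MPC has cost $\Phi^0=\|v\|^2$, and centralized MPC has cost $\Phi^*$. If $G_0\succ0$, then $\Phi^*\le2wr\,v^TG_0^{-1}v$.*

*(b) $C_p\to\|h_p\|^2$ as $r\to0$. If $w=\frac12$, $\|v\|=1$ and $c=\max_k(k+1)\|G_k\|$, then*

$$\big|\sqrt{C_p}-\|h_p\|\big|\le\sqrt{rp\tau}+rp\tau\sqrt{pc}. \tag{3}$$

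*(c) If $w=\frac12$ and $N=\infty$, then $1-r$ is a convergence factor.*

*(d) Every list of symmetric matrices $2wI\succ G_0\succeq\dots\succeq G_{\tau-1}\succeq0$ arises in this way for all small $r$.*

*Proof.* First omit the terminal constraint. Different terms of (2) involve different inputs. In term $t$, the Hessian in either $\tilde u_1(t)$ or $\tilde u_2(t)$ is $I/2$, and the two gradients are $(Hs-E^Td)\pm(I-H)\delta$. One iteration is therefore

$$s\leftarrow s-2w\Pi(Hs-E^Td),\qquad \delta\leftarrow\delta-2w\Pi(I-H)\delta, \tag{4}$$

in which $\Pi$ selects the entries that may currently be changed.

Starting from zero, $\delta$ remains zero, and so does $s(t)$ for $t\ne\tau$. For $t=\tau$ we have $\Pi=\Pi_k$. Every iterate and every local minimizer uses only inputs that reach the outputs at time $\tau$. All registers are then empty from time $\tau+1$, so the terminal constraint changes nothing. From now on write $s=s(\tau)$ and $y=v-Es$. By (4),

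$$y\leftarrow(I-G_k)y+2wrE\Pi_ks. \tag{5}$$

(a) The local states are initially zero, so the decentralized controllers always apply zero. By (2), the optimal plan also uses only inputs that arrive at time $\tau$. It is permitted at $k=0$, and centralized MPC follows it. The choice $s=E^T(EE^T)^{-1}v$ gives the bound.

(b) After $\tau$ samples, $C_p=\|y\|^2+r\|s\|^2$. The final $s$ is a polynomial in $r$, and (5) gives $y=h_p$ at $r=0$. This proves the limit.

Now let $w=\frac12$ and $\|v\|=1$. A step $\sigma$ of $s$ lowers the cost by $2\|\sigma\|^2-\sigma^TH\sigma\ge\|\sigma\|^2$. The squared steps thus sum to at most 1, so $\|s\|^2\le p(k+1)$ during sample $k$. Since $\|E\Pi_k\|^2=\|G_k\|$, the last term of (5) has norm at most $r\sqrt{pc}$. Each $I-G_k$ is a contraction, so finally $\|y-h_p\|\le rp\tau\sqrt{pc}$. Together with $r\|s\|^2\le rp\tau$, this gives (3).

(c) In each term of (2), let $H'$ be the principal submatrix of $H$ on the free entries. The linear part of (4) on those entries is $\operatorname{diag}(I-H',H')$. It has spectrum in $[r,1-r]$ and commutes with the cost matrix $\operatorname{diag}(H',I-H')$.

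(d) Put $G_\tau=0$ and write each $(G_k-G_{k+1})/(2w)$ as a sum of matrices $bb^T$. Make each such $b$ a column of $E$, with time $k$. Then $2wE\Pi_kE^T=G_k$ and $\|E\|<1$. ∎

## 4. ATTAINABLE PERFORMANCE CURVES

Let $\mathcal I$ be a finite set of positive integers. Define $\mathcal K(\mathcal I)$ as the set of nonnegative vectors $(\rho_p)_{p\in\mathcal I}$ for which some real symmetric matrix $X$ satisfies $X_{pp}=\rho_p^2$ and

$$X\succeq0,\qquad K:=\left[\frac{1-X_{pq}}{p+q}\right]_{p,q\in\mathcal I}\succeq0. \tag{6}$$

The matrices satisfying (6) form a compact convex set, so $\mathcal K(\mathcal I)$ is compact.

The matrix $K$ is the classical Pick matrix for bounded analytic interpolation in a half-plane (Pick, 1916). The use of ordered products of matrix exponentials to represent such functions goes back to (Potapov, 1960). The proof below does not rely on either theory.

**Theorem 3.** *For the averaged step, the closure of the set of performance curves of all instances, restricted to $\mathcal I$, is $\mathcal K(\mathcal I)$. The same closure is obtained from the test plants of Lemma 2 with $w=\frac12$.*

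*Proof. Necessity.* Call a family of vectors $(a_p)_{p\in\mathcal I}$ *admissible* if its Gram matrix satisfies (6). The constant family $e_0/\|e_0\|$ is admissible, with $K=0$.

Let $0\preceq T\preceq I$, and let $P_\sigma$ be the spectral projection of $T$ for $[0,\sigma]$. Replacing each $a_p$ by $T^pa_p$ adds to $K_{pq}$ the quantity

$$\frac{\langle a_p,(I-T^{p+q})a_q\rangle}{p+q}=\int_0^1\langle\sigma^pP_\sigma a_p,\ \sigma^qP_\sigma a_q\rangle\,\frac{d\sigma}{\sigma}. \tag{7}$$

These quantities form an integral of Gram matrices, so admissibility is preserved. Truncation also preserves it, because an orthogonal projection equals each of its powers. By Lemma 1 and passage to the limit, the family $e_\infty(p)/\|e_0\|$ is admissible. Its Gram matrix has diagonal $\rho_p^2$.

*Sufficiency.* Let $X$ satisfy (6). Put $n=|\mathcal I|$ and $D=\operatorname{diag}(p)_{p\in\mathcal I}$, and let $\mathbf 1$ be the vector of ones. Then $X=\mathbf 1\mathbf 1^T-DK-KD$.

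*Step 1: make the runs linearly independent.* Put $v=\mathbf 1/\sqrt n$ and $\Lambda=\operatorname{diag}(1,\dots,n)$. For $\epsilon>0$, let $Y_\epsilon$ have columns $e^{-p\epsilon\Lambda}v$, $p\in\mathcal I$. This is a scaled Vandermonde matrix with distinct nonzero nodes $e^{-p\epsilon}$. Hence $X_\epsilon=Y_\epsilon^TY_\epsilon$ is positive definite. It satisfies (6) by (7), and it tends to $\mathbf 1\mathbf 1^T$ as $\epsilon\to0$.

Replacing $X$ by $(1-\theta)X+\theta X_1$ with $\theta>0$ small, we may assume $X\succ0$. For small $\epsilon$, the matrix

$$X'=X_\epsilon-DK-KD$$

is then positive definite and as close to $X$ as desired.

*Step 2: steer the Gram matrix.* Solve

$$\dot Y=-Y^{-T}KD,\qquad Y(0)=Y_\epsilon.$$

Along the solution, $\frac d{dt}Y^TY=-DK-KD$. Thus $Y^TY=(1-t)X_\epsilon+tX'$. This bounds $Y$ and $Y^{-1}$, so the solution exists on $[0,1]$.

The matrix $\Omega(t)=Y^{-T}KY^{-1}$ is continuous and positive semidefinite, and $\dot Y=-\Omega YD$. Column $p$ of $Y$ therefore solves $\dot y=-p\,\Omega(t)y$ and ends with squared norm $X'_{pp}$.

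Approximate $\Omega$ uniformly by a piecewise constant positive definite function. This gives positive definite matrices $\Omega_0=\epsilon\Lambda,\Omega_1,\dots,\Omega_l$ such that

$$\|e^{-p\Omega_l}\cdots e^{-p\Omega_0}v\| \tag{8}$$

is as close to $\rho_p$ as desired, for all $p\in\mathcal I$.

*Step 3: make the list decreasing.* Choose integers $n_0,n_1,\dots,n_l$ in turn, so large that

$$I\succ\Omega_0/n_0\succeq\Omega_1/n_1\succeq\dots\succeq\Omega_l/n_l$$

and that $(I-\Omega_j/n_j)^{pn_j}$ is as close to $e^{-p\Omega_j}$ as desired for $p\in\mathcal I$. Let $G_0,G_1,\dots$ list each $\Omega_j/n_j$ exactly $n_j$ times. Then $\|h_p\|$ approximates (8). By Lemma 2(d), this list comes from test plants. By parts (a) and (b), their performance curves tend to $\|h_p\|$ as $r\to0$. ∎

**Corollary 4.** *The following hold for the averaged step.*

*(a) For $p<q$, the set $\mathcal K(\{p,q\})$ consists of the points of $[0,1]^2$ with*

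$$|\rho_p-\rho_q|\le\frac{q-p}{q+p}\,(1-\rho_p\rho_q). \tag{9}$$

*(b) For $p<q$, every instance satisfies $\frac pq\Delta_p\le\Delta_q\le\frac qp\Delta_p$. Neither constant can be improved.*

*(c) For $Z\subset\mathcal I$, the pointwise largest member of $\mathcal K(\mathcal I)$ that vanishes on $Z$ is*

$$\rho_p=\prod_{a\in Z}\frac{|p-a|}{p+a}.$$

*Proof.* (a) Condition (6) says that $\rho_p,\rho_q\le1$, that $|X_{pq}|\le\rho_p\rho_q$, and that

$$4pq(1-X_{pq})^2\le(p+q)^2\alpha\beta,\qquad \alpha=1-\rho_p^2,\quad\beta=1-\rho_q^2.$$

The most favorable choice is $X_{pq}=\rho_p\rho_q$. The identity $\alpha\beta=(1-\rho_p\rho_q)^2-(\rho_p-\rho_q)^2$ then gives (9).

(b) Since $\alpha+\beta\le2(1-\rho_p\rho_q)$, we have $pq(\alpha+\beta)^2\le(p+q)^2\alpha\beta$. This is $(p\alpha-q\beta)(q\alpha-p\beta)\le0$, which gives the bounds. They are approached along the two equality curves of (9) as $\rho_p\to1$.

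(c) For $f(p)=(p-a)/(p+a)$,

$$\frac{1-f(p)f(q)}{p+q}=\frac{2a}{(p+a)(q+a)}.$$

Thus $X_{pq}=f(p)f(q)$ satisfies (6). Entrywise products of such matrices also do, by the identity $1-xy=(1-x)+x(1-y)$. This proves membership.

Conversely, let $\rho$ vanish on $Z$, and restrict (6) to $Z\cup\{q\}$ with $q\notin Z$. The only possible nonzero entry of $X$ is $X_{qq}$. The inequality $\det K\ge0$ bounds $\rho_q^2/(2q)$ by the ratio of the determinants of $[1/(a+b)]$ on $Z\cup\{q\}$ and on $Z$. By Cauchy's determinant formula, this ratio is $\frac1{2q}\prod_{a\in Z}\big(\frac{q-a}{q+a}\big)^2$. ∎

If one iteration is optimal, ten iterations therefore miss at most $(9/11)^2$ of the available improvement, and test plants approach this extreme. With $Z=\{1,b^2,\dots,b^{2j}\}$ and $b$ large, the cost at $p=1,b,b^2,\dots,b^{2j}$ alternates between almost centralized and almost decentralized performance.

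Pairwise conditions do not describe the whole set. For example, $\rho_1=\rho_2=0$ forces $\rho_3\le\frac1{10}$, whereas (9) gives only $\frac15$.

**Theorem 5.** *For $M=2$ and the full step, the closure of the set of performance curves on $\mathcal I$ is $\mathcal K(\mathcal I_{\rm odd})\times\mathcal K(\mathcal I_{\rm even})$, in which $\mathcal I$ is split by parity. The same closure is obtained from the test plants of Lemma 2 with $w=1$.*

*Proof.* If $p$ and $q$ have equal parity, then $T_k^{p+q}=|T_k|^{p+q}$. The necessity argument therefore applies within each parity class, with $|T_k|$ in (7).

For the converse, construct a product (8) for each class, using arbitrary one-dimensional data if a class is empty. Split factors so that the two products have equal length, and let $\Omega_j$ now denote the direct sums of corresponding matrices. The two starting vectors become orthogonal unit vectors, $v$ for the even class and $v'$ for the odd class.

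Put $a=(v-v')/\sqrt2$ and, for small $\eta>0$,

$$G_0=I-(1-\eta)(I-2aa^T).$$

Then $\eta I\preceq G_0\prec2I$. The reflection $I-2aa^T$ exchanges $v$ and $v'$. Hence $(I-G_0)^pv$ equals $(1-\eta)^pv$ for even $p$ and $(1-\eta)^pv'$ for odd $p$.

Follow $G_0$ by the list of Step 3, choosing $n_0$ so that $\Omega_0/n_0\preceq\eta I$. Each parity class then follows its own product. Lemma 2 with $w=1$ completes the proof. ∎

Both the zero vector and the vector of ones belong to $\mathcal K$. With the full step, every odd count up to a prescribed limit can thus give almost centralized performance while every even count gives almost decentralized performance.

## 5. PERFORMANCE UNDER A GIVEN CONVERGENCE RATE

The iteration converges slowly on the plants just constructed. We now determine how slow it must be for a large loss to occur.

The proof bounds the length of the error path. (Gupta *et al.*, 2021) obtained path length bounds of order $\sqrt{\log\kappa}$ for gradient flow on a fixed quadratic. Here the quadratic changes with time, and the length must be compared with the benefit actually obtained.

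**Theorem 6.** *Consider the averaged step with $N=\infty$ and convergence factor $\lambda=1-1/\kappa$.*

*(a) For all $p\le q$,*

$$\Delta_p\le\Big(\tfrac12\sqrt{\ln\kappa}+3\Big)^2\Delta_q.$$

*(b) For each fixed $\theta\in(0,\pi/2]$, there is a sequence of test plants and counts $q$ with $\kappa\to\infty$, $\Phi^0=1$, $\Phi^*\to0$ and*

$$\Delta_1=\sin^2\theta+o(1),\qquad \Delta_q=\frac{4\theta^2+o(1)}{\ln\kappa}.$$

Small $\theta$ shows that the coefficient $\frac14$ of $\ln\kappa$ in (a) is sharp. For $\theta=\pi/2$, one iteration obtains almost all of the available improvement, and $q$ iterations obtain only about $\pi^2/\ln\kappa$ of it. Part (b) is proved in Section 6.2.

*Proof of (a). Step 1: pass to a flow.* Since $N=\infty$, each $V_{ik}$ decreases with $k$, so $S_{k+1}\preceq S_k$. The spectrum of $S_k$ lies in $\{0\}\cup[1/\kappa,1]$.

One iteration multiplies $\langle S_ke,e\rangle$ by at most $\lambda^2$, and a change of sample does not increase it. This quantity bounds the squared step $\|S_ke\|^2$. The errors therefore converge in norm, and $\Delta_p=\lim_k(\|e_0\|^2-\|e_k(p)\|^2)$.

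It suffices to prove the inequality for these differences at a fixed sample $\bar k\ge1$, and we denote them again by $\Delta_p$ and $\Delta_q$. We may assume $\|S_k\|<1$. Indeed, we can replace $S_k$ by $(1-\eta)S_k$ and $\kappa$ by $\kappa/(1-\eta)$, and let $\eta\to0$ at the end.

Put $\Omega(t)=-\log T_{\lfloor t\rfloor}$ for $0\le t<\bar k$, and $\Omega(t)=0$ afterwards. The logarithm preserves the order of positive invertible operators, since

$$\log T=\int_0^\infty\big[(1+\sigma)^{-1}I-(T+\sigma I)^{-1}\big]\,d\sigma.$$

Thus $\Omega$ is nonincreasing. Its spectrum gives $\Omega^2\succeq\Omega/\kappa$. The solutions of

$$\dot\xi=-p\,\Omega\xi,\qquad\dot\zeta=-q\,\Omega\zeta,\qquad\xi(0)=\zeta(0)=e_0$$

agree with the two error sequences at integer times up to $\bar k$.

*Step 2: bound the length of $\zeta$.* Let $a(t)=q\langle\Omega\zeta,\zeta\rangle$, so that $\Delta_q=2\int_0^\infty a\,dt$. Between integers $\dot a=-2\|\dot\zeta\|^2$, and all jumps of $a$ are downward. Hence $\int_t^\infty\|\dot\zeta\|^2\le a(t)/2$. Integrating in $t$ gives $\int_0^\infty t\|\dot\zeta\|^2dt\le\Delta_q/4$. By the Cauchy–Schwarz inequality,

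$$\int_1^\kappa\|\dot\zeta\|\,dt\le\tfrac12\sqrt{\Delta_q\ln\kappa}. \tag{10}$$

Also $\|\dot\zeta\|^2\ge a/\kappa$. Where $a>0$, this gives $-\frac d{dt}\sqrt a\ge\|\dot\zeta\|/\sqrt\kappa$. Where $a=0$, we have $\dot\zeta=0$. Since $a$ is nonincreasing,

$$\int_\kappa^\infty\|\dot\zeta\|\,dt\le\sqrt{\kappa\,a(\kappa)}\le\sqrt{\Delta_q/2}. \tag{11}$$

For the first sample, $(I-T_0^q)^2\preceq I-T_0^{2q}$ gives $\|e_0-\zeta(1)\|^2\le\Delta_q$.

*Step 3: compare the two runs.* For a path $f$, define a seminorm by $[f]^2=2p\int_0^\infty\langle\Omega f,f\rangle\,dt$. Then $[\xi]^2=\Delta_p$.

Put $\gamma(t)=\zeta(\max\{t,1\})$. Monotonicity of $a$ gives $q\langle\Omega\gamma,\gamma\rangle\le a$ at all times, so $[\gamma]^2\le\Delta_q$. Define

$$U(t)=\|\xi-\gamma\|^2+2p\int_0^t\big\langle\Omega(\xi-\tfrac12\gamma),\,\xi-\tfrac12\gamma\big\rangle+\frac p2\int_t^\infty\langle\Omega\gamma,\gamma\rangle.$$

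Differentiation gives

$$\dot U=-2\langle\dot\gamma,\xi-\gamma\rangle\le2\|\dot\gamma\|\sqrt U.$$

Moreover $U(0)\le\frac54\Delta_q$. By (10) and (11),

$$\sqrt{\Delta_p}\le[\xi-\tfrac12\gamma]+\tfrac12[\gamma]\le\sqrt{U(\bar k)}+\tfrac12\sqrt{\Delta_q}\le\Big(\tfrac{\sqrt5}2+\tfrac12\sqrt{\ln\kappa}+\tfrac1{\sqrt2}+\tfrac12\Big)\sqrt{\Delta_q}.$$

The three numerical terms sum to less than 3. ∎

## 6. EXAMPLES

Both examples use the setting of Lemma 2 with $w=\frac12$.

### 6.1 Example 1

A substantial loss already occurs with two inputs per subsystem. Take $t_1=0$, $t_2=300$, $\tau=301$, $r=10^{-4}$ and

$$H=\begin{bmatrix}0.50&0.07\\0.07&0.02\end{bmatrix},\qquad s^*=\begin{bmatrix}7\\50\end{bmatrix},\qquad E=(H-rI)^{1/2},\qquad v=E^{-1}Hs^*.$$

The eigenvalues of $H$ are $0.51$ and $0.01$. Along the iterates, the cost is $\Phi^*+(s-s^*)^TH(s-s^*)$.

After the first sample, (4) gives $s^*-s=\varepsilon:=(I-H)^ps^*$. The first entry of $s$ is then fixed, and the second receives $300p$ further iterations. Completing the square yields

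$$C_p=\Phi^*+0.255\,\varepsilon_1^2+0.02\,(0.98)^{600p}(\varepsilon_2+3.5\,\varepsilon_1)^2.$$

Table 1. Closed-loop cost in Example 1

| Controller | CSC |
|---|---|
| Decentralized MPC | 123.757 |
| Cooperative MPC, $p=1$ | 0.258 |
| Cooperative MPC, $p=2$ | 3.198 |
| Cooperative MPC, $p=10$ | 10.037 |
| Cooperative MPC, $p=100$ | 1.865 |
| Centralized MPC | 0.257 |

The cost with ten iterations is about 39 times the cost with one. The first iteration gives $\varepsilon=(0,48.51)^T$, so the input about to be applied is exactly right. Further iterations move that input to compensate for an error in the later one. The later error would have been corrected in any case, but the applied input cannot be recalled.

### 6.2 Example 2

This example proves Theorem 6(b). It uses a slowly rotating gain matrix, a device familiar from adaptive filtering (Sondhi and Mitra, 1976). Here the matrix must also decrease with time.

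Fix $\theta\in(0,\pi/2]$ and let the integer $\ell$ tend to infinity. Constants in $O(\cdot)$ may depend on $\theta$. Put

$$q=t_a=\ell^2,\qquad t_b=2^\ell t_a,\qquad\sigma=\ell\ln2,\qquad\omega=\theta/\sigma.$$

For $t\ge t_a$, define

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad W=\begin{bmatrix}\omega^2&0\\0&1\end{bmatrix},\qquad\varphi=\omega\ln\frac t{t_a},\qquad\Omega(t)=\frac1t\,e^{\varphi J}We^{-\varphi J}.$$

For $\omega\le1$,

$$\dot\Omega=-\frac1{t^2}\,e^{\varphi J}\begin{bmatrix}\omega^2&\omega(1-\omega^2)\\\omega(1-\omega^2)&1\end{bmatrix}e^{-\varphi J}\preceq0.$$

The matrix $W+\omega J$ has trace $1+\omega^2$ and determinant $2\omega^2$. It therefore has a real eigenvalue $\nu=2\omega^2+O(\omega^4)$. Let $v$ be a corresponding unit eigenvector. Substitution shows that

$$\zeta(t)=(t/t_a)^{-\nu}e^{\varphi J}v$$

solves $\dot\zeta=-\Omega\zeta$. In particular, $\zeta(t_b)=e^{-\nu\sigma}e^{\theta J}v$.

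*The plant.* The list $G_k$ has two stages.

- The first stage is $G_k=\Omega(t_a+k)/q$ for $0\le k<t_b-t_a$.
- The second stage consists of $\lceil\ell/\eta\rceil$ copies of $\eta\,bb^T$, in which $\eta=\omega^2/(qt_b)$ and $b$ is a unit vector orthogonal to $e^{\theta J}v$.

The list is nonincreasing and $0\prec G_0\prec I$, so Lemma 2 applies. Its length is $\tau=\Theta(\ell^72^\ell)$, and the constant in (3) is $c=O(\ell)$.

*The run with $q$ iterations.* We have $\|\Omega(t)\|=1/t$ and $\|\dot\Omega(t)\|\le2/t^2$. For $t=t_a+k$ in the first stage, both $(I-G_k)^q$ and the transition matrix of $\dot\zeta=-\Omega\zeta$ over $[t,t+1]$ equal $I-\Omega(t)+O(t^{-2})$.

All these matrices are contractions, so the accumulated difference is $O(1/t_a)$. The second stage is a contraction that fixes $\zeta(t_b)$. Hence

$$\|h_q\|^2=e^{-2\nu\sigma}+O(\ell^{-2})=1-\frac{4\theta^2}\sigma+O(\ell^{-2}).$$

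*The run with one iteration.* The first stage moves $v$ by at most the sum of its $\|G_k\|$, which is at most $(\sigma+1)/q=O(1/\ell)$. The second stage multiplies the component along $b$ by at most $e^{-\ell}$ and retains the component along $e^{\theta J}v$. Hence $\|h_1\|^2=\cos^2\theta+o(1)$.

*The input penalty.* Take $r=1/(\ell^6\tau)$. The right side of (3) is then $O(\ell^{-2})$ for both runs, and Lemma 2(a) gives $\Phi^*\le rqt_a/\omega^2\to0$. By Lemma 2(c) we may take $\kappa=1/r$, so $\ln\kappa=\sigma+O(\ln\ell)$. Since $\Delta_p=1-C_p$, Theorem 6(b) follows. ∎

## 7. CONCLUSIONS

For warm-started, unconstrained linear-quadratic cooperative MPC, descent within a sample does not make the closed-loop cost decrease with the iteration count. For the averaged step, the Pick condition (6) is the only restriction up to closure. For the full step with two subsystems, it holds separately on odd and even counts. For the averaged step with an infinite horizon, a known convergence factor limits the loss of benefit to a logarithmic factor with a sharp leading constant.

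These results concern a given initial state, and the extremal plants may need many inputs and long dead times. We have not determined the attainable curves for plants of fixed size, under input constraints, or when the iteration is restarted at every sample.
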